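# A Sharp Quadratic Limit on Improving the Decomposition Method for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone variational inequalities with linear equality constraints, Sui and Liu proposed two proximal descent methods as improvements of the decomposition method of Gabay and Mercier. This paper determines how large the improvement can be on a given problem when the same scalar penalty is used. If a descent method with safe step lengths has error $O(k^{-p})$, uniformly near a bounded solution set, then the original method has error $O(k^{-p/2})$. For every $p>0$ we construct a continuous problem with three variables and two constraints on which the descent methods have error $O(k^{-p})$, while the error of the original method is not $o(k^{-p/2})$. For affine problems with equality constraints only, and a proximal matrix at least the inverse penalty, we also find the sharp constant. If steps of total length $\tau$ times the penalty reduce every initial error by a factor $\delta$, then the original method needs at most $(1+o(1))\,\tau^2\ln(1/\delta)/(2\pi^2)$ iterations to reduce its multiplier error by that factor, as $\tau\to\infty$ and $\delta\to0$. The constant $1/(2\pi^2)$ cannot be lowered.

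**Keywords:** Decomposition method; Proximal term; Descent direction; Order of convergence; Lower bound.

**AMS Subject Classification:** 90C33, 65K15, 47H05

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be closed and convex, let $f:\mathcal X\to\mathbb R^n$ be continuous and monotone, and let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$. We consider the variational inequality (VI) for $f$ on the set $\{x\in\mathcal X\mid Ax=b\}$. With a multiplier $y$ for the equality constraint, the task is to find $u^*\in\mathcal U=\mathcal X\times\mathbb R^m$ satisfying

$$
(u-u^*)^\top F(u^*)\ge0\quad\forall u\in\mathcal U,\qquad u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix}.\tag{1}
$$

The original decomposition method (ODM) of Gabay and Mercier [2,3] is the method of multipliers. Given a penalty $\beta>0$ and $y^j$, it finds $x^{j+1}\in\mathcal X$ and $y^{j+1}$ with

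$$
(x'-x^{j+1})^\top\{f(x^{j+1})-A^\top y^{j+1}\}\ge0\quad\forall x'\in\mathcal X,\qquad y^{j+1}=y^j-\beta(Ax^{j+1}-b).\tag{2}
$$

Sui and Liu [1] linearize the penalty and add a proximal term with a symmetric positive definite matrix $R$. We take their penalty matrix to be $\beta I$, so that it agrees with (2). From $u=(x,y)$ they compute $\tilde u=(\tilde x,\tilde y)\in\mathcal U$ by

$$
(x'-\tilde x)^\top\{f(\tilde x)-A^\top[y-\beta(Ax-b)]+R(\tilde x-x)\}\ge0\quad\forall x'\in\mathcal X,\qquad \tilde y=y-\beta(A\tilde x-b).\tag{3}
$$

With $M=\operatorname{diag}(R,\beta^{-1}I)$, they then form

$$
d_1=M(u-\tilde u),\qquad d_2=F(\tilde u)+\begin{pmatrix}\beta A^\top A(x-\tilde x)\\0\end{pmatrix},\qquad \Phi=\|u-\tilde u\|_M^2+(y-\tilde y)^\top A(x-\tilde x).
$$

The next iterate is the projection $P_{\mathcal U}[u-\alpha d_i]$. For a fixed $\gamma\in[1,2)$, the method IDM-I uses $d_1$ and $\alpha=\gamma\Phi/\|d_1\|^2$, and IDM-II uses $d_2$ and $\alpha=\gamma\Phi/\|u-\tilde u\|_M^2$.

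In the experiments of [1], these methods save a factor of up to about three in iterations over the ODM. How large can the saving be? We show that it can be quadratic and cannot be larger, in two senses.

- **Order of convergence.** With safe steps (defined in Section 2), a rate $O(k^{-p})$ that is uniform near a bounded solution set forces the rate $O(j^{-p/2})$ for the ODM. If $f$ is a gradient or $m=1$, it forces $O(j^{-p})$ (Theorem 3.1). With $n=3$ and $m=2$, the exponent $p/2$ is attained along a subsequence, for every $p>0$ (Theorem 4.1).
- **The sharp constant.** Let $f$ be affine, $\mathcal X=\mathbb R^n$ and $R\succeq\beta^{-1}I$. Suppose that safe steps of total length $\beta\tau$ reduce every initial error by the factor $\delta$. In the worst case, the ODM needs asymptotically $\tau^2\ln(1/\delta)/(2\pi^2)$ iterations for the same reduction of its multiplier error, as first $\tau\to\infty$ and then $\delta\to0$ (Theorems 3.2 and 4.2).

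Both examples apply to IDM-I and IDM-II exactly as stated in [1]. They also apply to the linearized method of multipliers $u^{k+1}=\tilde u^k$.

The closest earlier work is as follows. The ODM is a proximal point method on the dual [4]. Its rates under error bounds go back to Luque [5], and plane rotations are known to be its worst case [6]. Luke, Teboulle and Thao [7] show that linear convergence forces an error bound, and our proof of Theorem 3.1 follows that principle. Proximal terms are commonly treated as a cost to be made small [8], and linearization can slow the alternating direction method quadratically [9].

Square-root limits on acceleration are known for lifts of reversible Markov processes [10,11], and França and Bento [12] relate such lifts to distributed optimization. There the slow process is symmetric, whereas here symmetry rules out any gain in order. To our knowledge, neither a quadratic gain of a proximal method over the exact method of multipliers nor its sharp constant has been shown before.

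Section 2 fixes the class of methods and collects some tools. Section 3 bounds the improvement, Section 4 gives the matching examples, and Section 5 concludes.

## 2 Preliminaries

We write $\|z\|_G^2=z^\top Gz$. The solution set of (1) is $\mathcal U^*$, and $\mathcal Y^*$ is the set of its $y$-components.

**Assumptions.**

- $f$ is continuous and monotone on $\mathcal X$, and $\mathcal U^*\neq\emptyset$.
- $R\succ\frac\beta4A^\top A$. This says that $\Phi$ is a positive definite form in $u-\tilde u$. It follows from the parameter conditions stated for IDM-II in [1].
- $\gamma\in[1,2)$ is fixed, and all methods are run without a stopping test.

**Definition.**

a) A *descent sequence* is a sequence $u^{k+1}=P_{\mathcal U}[u^k-\alpha_kd_{i_k}]$ with $u^0\in\mathcal U$, $i_k\in\{1,2\}$ and *safe* steps
$$0\le\alpha_k\le\gamma\Phi/\|d_1\|^2 .$$
Here $d_1,d_2,\Phi$ are evaluated at $u^k$. If $d_1=0$, then $u^k\in\mathcal U^*$ and we take $\alpha_k=0$.

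b) The *cost* of the first $k$ steps is $t_k=(\alpha_0+\dots+\alpha_{k-1})/\beta$.

c) For $\tau>0$ and $\delta\in(0,1)$, the problem is *$(\tau,\delta)$-solvable* if from every $u^0\in\mathcal U$ there are a descent sequence and an index $N$ with $t_N\le\tau$ and $\operatorname{dist}(u^N,\mathcal U^*)\le\delta\operatorname{dist}(u^0,\mathcal U^*)$.

A descent step changes $y$ by $\alpha_k$ times a constraint violation, and an ODM step changes it by $\beta$ times a constraint violation. Thus $t_k$ is measured in ODM steps. The definition allows the directions and steps to be chosen with full knowledge of the problem.

**Remark 2.1.** IDM-I generates a descent sequence, and so does IDM-II when $M\preceq I$. Some restriction on IDM-II is necessary, because the last line of [1, (42)] replaces $\|M(u-\tilde u)\|^2$ by $\|u-\tilde u\|_M^2$. For example, take $\mathcal X=\mathbb R^2$, $f(x)=(10x_1,0)$, $A=(0,1)$, $b=0$, $R=10I$ and $\beta=1$. From $u^0=(1,0,0)$, IDM-II gives $u^k=(1-5\gamma)^ku^0$.

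Replacing $(f,A,b,R,\beta,\alpha_k)$ by $(\beta f,\beta A,\beta b,\beta R,1,\alpha_k/\beta)$ preserves the ODM iterates, the descent sequences and their costs. **From now on $\beta=1$.** Then

$$
\Phi=\|d_1\|_K^2,\qquad K=\begin{pmatrix}R^{-1}&\frac12R^{-1}A^\top\\\frac12AR^{-1}&I\end{pmatrix},\qquad 0\prec K\prec2M^{-1}.\tag{4}
$$

The last inequality holds because $2M^{-1}-K$ is $K$ with the signs of its off-diagonal blocks reversed. In particular, safe steps are bounded, and $\alpha_k\le4$ if $R\succeq I$. As observed in [1], (3) is equivalent to

$$
(u'-\tilde u)^\top(d_2-d_1)\ge0\quad\forall u'\in\mathcal U.\tag{5}
$$

We call $z=(x^\circ,y^\circ)$ an *ODM point* if $x^{j+1}=x^\circ$ solves (2) for $y^j=y^\circ$. Its *residual* is $v=Ax^\circ-b$. At such a point (3) gives $\tilde x=x^\circ$, so $d_1=(0,v)$. The solutions of (1) are the ODM points with residual zero.

For an ODM sequence, put $z^j=(x^{j+1},y^j)$, $v_j=Ax^{j+1}-b$ and $D_j=\operatorname{dist}(y^j,\mathcal Y^*)$. Adding the inequalities (2) in pairs shows that

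$$
\{(y^{j+1},v_j)\mid j\ge0\}\cup(\mathcal Y^*\times\{0\})\tag{6}
$$

is a monotone set. Since $y^{j+1}=y^j-v_j$, it follows that

$$
D_{j+1}^2\le D_j^2-\|v_j\|^2,\qquad\|v_{j+1}\|\le\|v_j\|.\tag{7}
$$

We use three standard facts.

**(F1)** If $0\le a_{k+1}\le a_k-ca_k^{1+1/q}$ with $c,q>0$, then $a_k\le(q/(ck))^q$. Indeed, by convexity $a_k^{-1/q}$ increases by at least $c/q$ at each step.

**(F2)** A closed piecewise smooth curve $g$ of length $\ell$ in $\mathbb C^d$ satisfies $|\oint(g')^*g\,ds|\le\ell^2/(2\pi)$. To see this, parametrize by arc length, subtract the mean of $g$, and apply the Cauchy–Schwarz and Wirtinger inequalities.

**(F3)** (Crouzeix and Palencia [13].) Let $Z$ be a square matrix and $r$ a rational function with no pole in the numerical range $\{v^*Zv\mid\|v\|=1\}$. Then $\|r(Z)\|$ is at most $1+\sqrt2$ times the maximum of $|r|$ on that set.

## 3 Upper bounds on the improvement

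The bounds rest on one observation: a descent sequence started at an ODM point with a small residual moves slowly. We first extend the contraction inequality of [1] from solutions to ODM points.

**Lemma 3.1.** Let $z$ be an ODM point with residual $v$, and let $\nu=(0,v)$. For $u\in\mathcal U$, put $\Theta=\|d_1-\nu\|_K^2+\nu^\top(u-z)$. Then $(u-z)^\top d_1\ge\Theta$. Moreover, for $\alpha\ge0$ and $i\in\{1,2\}$, the point $u^+=P_{\mathcal U}[u-\alpha d_i]$ satisfies

$$
\|u^+-z\|^2\le\|u-z\|^2+\alpha^2\|d_1\|^2-2\alpha\Theta.\tag{8}
$$

*Proof.* Write $z=(x^\circ,y^\circ)$, $e=x-\tilde x$ and $r=A\tilde x-b=y-\tilde y$, so that $d_1=(Re,r)$. By monotonicity and (2),
$$(\tilde x-x^\circ)^\top f(\tilde x)\ge(r-v)^\top(y^\circ-v).$$
Hence
$$(\tilde u-z)^\top d_2\ge v^\top(\tilde y-y^\circ)+(r-v)^\top(Ae-v).$$
Adding $(u-\tilde u)^\top d_1=\|e\|_R^2+\|r\|^2$ gives

$$
(u-\tilde u)^\top d_1+(\tilde u-z)^\top d_2\ge v^\top(y-y^\circ)+\|e\|_R^2+\|r-v\|^2+(r-v)^\top Ae=\Theta.\tag{9}
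$$

By (5) with $u'=z$, we have $(\tilde u-z)^\top d_1\ge(\tilde u-z)^\top d_2$. This proves the first claim.

Next use (5) with $u'=z$ if $i=1$, and with $u'=u^+$ if $i=2$. In both cases, by (9),
$$(u^+-z)^\top d_i\ge(u^+-\tilde u)^\top d_1+(\tilde u-z)^\top d_2\ge(u^+-u)^\top d_1+\Theta .$$
The characterization of the projection gives
$$\|u^+-z\|^2\le\|u-z\|^2-\|u^+-u\|^2-2\alpha(u^+-z)^\top d_i .$$
Combining these two inequalities and completing the square yields (8). ∎

For $z\in\mathcal U^*$ we have $\Theta=\Phi$. Thus the distance to any solution is nonincreasing along a descent sequence.

**Lemma 3.2.** A descent sequence started at an ODM point $z$ with residual $v$ satisfies
$$\|u^k-z\|\le\big(t_k+\sqrt{c_\gamma t_k}\big)\|v\|,\qquad c_\gamma=\frac{2\gamma}{2-\gamma}.$$

*Proof.* We have $\|\nu\|_K=\|v\|$, and $\gamma(a+a')^2-2a^2\le c_\gamma a'^2$ for all real $a,a'$. Therefore
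$$\alpha_k\|d_1\|^2-2\|d_1-\nu\|_K^2\le\gamma\|d_1\|_K^2-2\|d_1-\nu\|_K^2\le c_\gamma\|v\|^2.$$
With $a_k=\|u^k-z\|$, inequality (8) becomes
$$a_{k+1}^2\le a_k^2+2\alpha_k\|v\|a_k+c_\gamma\alpha_k\|v\|^2.$$
Put $s_k=\sqrt{c_\gamma t_k}$. The claim follows by induction, since
$$(t_k+s_k)^2+2\alpha_k(t_k+s_k)+c_\gamma\alpha_k=t_{k+1}^2-\alpha_k^2+2t_{k+1}s_k+s_{k+1}^2\le(t_{k+1}+s_{k+1})^2.\qquad∎$$

**Theorem 3.1.** Let $\mathcal U^*$ be bounded and let $p,C>0$. Suppose that from every $u^0\in\mathcal U$ in some neighbourhood of $\mathcal U^*$ there is a descent sequence with $\operatorname{dist}(u^k,\mathcal U^*)\le Ck^{-p}$ for all $k\ge1$. Then every ODM sequence has the following properties.

(1). $\operatorname{dist}((x^j,y^j),\mathcal U^*)=O(j^{-p/2})$.

(2). If $f$ is the gradient of a convex function, or if $m=1$, then $\operatorname{dist}((x^j,y^j),\mathcal U^*)=O(j^{-p})$.

*Proof.* By (7), $v_j\to0$. By (2) and monotonicity, the point $\bar u^j=(x^{j+1},y^{j+1})$ satisfies
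$$(u-\bar u^j)^\top\big(F(u)-(0,v_j)\big)\ge0\quad\forall u\in\mathcal U.$$
Recall Minty's lemma: a point $\bar u\in\mathcal U$ solves (1) if and only if $(u-\bar u)^\top F(u)\ge0$ for all $u\in\mathcal U$. It shows that every cluster point of $\{\bar u^j\}$ is a solution.

If $\{\bar u^j\}$ were unbounded, a limit $w$ of $\bar u^j/\|\bar u^j\|$ along a subsequence with $\|\bar u^j\|\to\infty$ would be a recession direction of $\mathcal U$ with $w^\top F\le0$ on $\mathcal U$. Then $u^*+tw\in\mathcal U^*$ for all $u^*\in\mathcal U^*$ and $t\ge0$, contrary to boundedness. Hence $z^j=\bar u^j+(0,v_j)$ lies in the given neighbourhood for all large $j$.

Start the assumed descent sequence at $z^j$. Since safe steps are bounded, Lemma 3.2 gives
$$\operatorname{dist}(z^j,\mathcal U^*)\le Ck^{-p}+C_1k\|v_j\|\quad\forall k\ge1.$$
Take $k=\lceil\|v_j\|^{-1/(p+1)}\rceil$, the case $v_j=0$ being trivial. For large $j$ we obtain

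$$
D_j\le\operatorname{dist}(z^j,\mathcal U^*)\le C_2\|v_j\|^{p/(p+1)}.\tag{10}
$$

(1) By (7), (10) and (F1), $D_j^2=O(j^{-p})$. Also $j\|v_{2j}\|^2\le D_j^2$ by (7), so $\|v_j\|=O(j^{-(p+1)/2})$. A second use of (10) proves the claim.

(2) In both cases the set (6) lies in the graph of $\partial\psi$ for a proper convex function $\psi$. If $f=\nabla\theta$, take $\psi(y)=\sup_{x\in\mathcal X}\{y^\top(Ax-b)-\theta(x)\}$. If $m=1$, this is true of every monotone set [14, Section 24].

We now use a standard proximal point estimate (cf. [15]). We have $\psi(y^{i+1})-\psi(y^{i+2})\ge\|v_{i+1}\|^2$, and each $y^*\in\mathcal Y^*$ minimizes $\psi$. Thus, for $j\le i\le2j$,
$$\|y^i-y^*\|^2-\|y^{i+1}-y^*\|^2\ge\|v_i\|^2+2\big(\psi(y^{i+1})-\psi(y^*)\big)\ge\big(1+2(2j-i)\big)\|v_{2j}\|^2 .$$
Summation gives $\|v_{2j}\|\le D_j/j$. By (10), the numbers $b_j=j^pD_j$ satisfy $b_{2j}\le2^pC_2b_j^{p/(p+1)}$ for large $j$, so they are bounded along the powers of two. Since $D_j$ is nonincreasing, $D_j=O(j^{-p})$. Then $\|v_j\|=O(j^{-p-1})$, and (10) proves the claim. ∎

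**Remark 3.1.** On any $(\tau,\delta)$-solvable problem, Lemma 3.2 gives $(1-\delta)D_j\le(\tau+\sqrt{c_\gamma\tau})\|v_j\|$. By (7), the ODM then reduces $D_j$ by the factor $\delta$ within $(2+o(1))\tau^2\ln(1/\delta)$ iterations, as $\tau\to\infty$ and $\delta\to0$.

For affine problems we now lower the constant $2$ to its exact value. In the rest of this section, $\mathcal X=\mathbb R^n$, $f$ is affine and $R\succeq I$.

Translating a solution to the origin, we may assume that $f(x)=Qx$ and $b=0$. Then $d_1=d_2=Bu$ for a matrix $B$ with kernel $\mathcal U^*$. Lemma 3.1 with $z=0$ gives

$$
u^\top Bu\ge\|Bu\|_K^2.\tag{11}
$$

Thus $B$ is monotone and $\|e^{-sB}\|\le1$ for $s\ge0$. A monotone matrix has the same kernel as its transpose, so the range of $B$ is $\mathcal E=(\mathcal U^*)^\perp$.

The next lemma compares a descent sequence with the flow $e^{-sB}$, in the spirit of Kobayashi [16].

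**Lemma 3.3.** Suppose that the problem is $(\tau,\delta)$-solvable, and put
$$\varepsilon=\frac1{1-\delta}\left(\delta+\sqrt{\frac{5(2+\gamma)}{(2-\gamma)\tau}}\right).$$
Then every $z\in\mathcal E+\mathrm i\mathcal E$ satisfies
$$\|e^{-\tau B}z\|\le\varepsilon\tau\|Bz\|,\qquad\|z\|\le(1+\varepsilon)\tau\|Bz\|.$$

*Proof.* It suffices to treat real $z$, since the squared inequalities add over real and imaginary parts. Let $z(s)=e^{-sB}z$, $\nu(s)=Bz(s)$ and $V=\|Bz\|$, so that $\|\nu(s)\|\le V$.

Take the descent sequence from $u^0=z$ given by the hypothesis. For $t_k\le s\le t_{k+1}$, put $d=Bu^k$ and $u(s)=u^k-(s-t_k)d$. By (11),
$$\frac{d}{ds}\|u(s)-z(s)\|^2\le-2\|d-\nu(s)\|_K^2+2(s-t_k)\big(\|d\|^2+\|d\|V\big).$$
Let $\lambda=(2-\gamma)/(2+\gamma)$. Since $K\preceq2I$,
$$\|d-\nu(s)\|_K^2\ge(1-\lambda)\Phi-\frac{2V^2}\lambda,\qquad\|d\|V\le\lambda\|d\|^2+\frac{V^2}{4\lambda}.$$
Integrate over the step, and use $\alpha_k\|d\|^2\le\gamma\Phi$ and $\alpha_k\le4$. The squared distance increases by at most
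$$\alpha_k\Phi\big[\gamma(1+\lambda)-2(1-\lambda)\big]+\frac{5\alpha_kV^2}\lambda=\frac{5\alpha_kV^2}\lambda .$$
The iterates stay in $\mathcal E$, so $\|u^N\|\le\delta\|z\|$. Consequently
$$\|z(\tau)\|\le\|z(t_N)\|\le\delta\|z\|+\sqrt{5\tau/\lambda}\,V.$$
Together with $\|z\|\le\|z(\tau)\|+\tau V$, this proves both inequalities. ∎

The factor $2\pi$ enters through the isoperimetric inequality (F2).

**Lemma 3.4.** In the setting of Lemma 3.3, let $z\in\mathcal E+\mathrm i\mathcal E$ with $\|Bz\|=1$, and put $\omega=(Bz)^*z$. Then
$$|\omega|\le(1+\varepsilon)\tau,\qquad|\operatorname{Im}\omega|\le\varepsilon\tau+\frac1{2\pi}\Big(\sqrt\tau+\sqrt{2\varepsilon\tau}+\sqrt{2\operatorname{Re}\omega}\Big)^2 .$$

*Proof.* The first bound is immediate from Lemma 3.3. For the second, keep the notation $z(s),\nu(s)$ and define
$$g(s)=(B+B^\top)^{1/2}z(s),\qquad\chi(s)=\nu(s)^*z(s).$$
From $z'=-\nu$ and $\nu'=-B\nu$ we get
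$$\chi'=(g')^*g,\qquad(\|\nu\|^2)'=-\|g'\|^2,\qquad\|g\|^2=2\operatorname{Re}\chi .$$
Moreover $\chi(0)=\omega$ and $|\chi(\tau)|\le\varepsilon\tau$.

The second identity gives $\int_0^\tau\|g'\|^2ds\le1$, so the arc $g|_{[0,\tau]}$ has length at most $\sqrt\tau$. Close this arc by the segments from $g(\tau)$ to $0$ and from $0$ to $g(0)$. Their lengths are at most $\sqrt{2\varepsilon\tau}$ and $\sqrt{2\operatorname{Re}\omega}$, and $(g')^*g$ is real on both. Therefore
$$\operatorname{Im}\oint(g')^*g\,ds=\operatorname{Im}\big(\chi(\tau)-\omega\big),$$
and (F2) gives the second bound. ∎

**Theorem 3.2.** For every $\eta>0$ there are $\delta_0,\tau_0>0$, depending only on $\eta$ and $\gamma$, with the following property. Let $f$ be affine, $\mathcal X=\mathbb R^n$ and $R\succeq I$. Suppose that the problem is $(\tau,\delta)$-solvable with $\tau\ge\tau_0$ and $\delta\le\delta_0$. Then the ODM is well defined, and $D_j\le\delta D_0$ for every $y^0$ and every
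$$j\ge(1+\eta)\,\frac{\tau^2}{2\pi^2}\,\ln\frac1\delta .$$

*Proof.* The subproblem (2) reads $(Q+A^\top A)x=A^\top y$. The kernels of $Q+A^\top A$ and of its transpose lie in $\ker A$. Hence the subproblem is solvable, and its residual $v=Ax=\Sigma y$ is a well-defined linear function of $y$.

We have $v^\top(y-v)=x^\top Qx\ge0$ and $\ker\Sigma=\mathcal Y^*$. So $\Sigma$ is monotone and restricts to an invertible map of $(\mathcal Y^*)^\perp$, which we may assume to be nonzero. Let $Z$ be the inverse of this restriction. Then $Z-I$ is monotone and
$$D_j\le\|(I-Z^{-1})^j\|\,D_0 .$$

Let $\omega=v^*Zv$, with $\|v\|=1$, be a point of the numerical range of $Z$. Then $\operatorname{Re}\omega\ge1$. Taking ODM points for the real and imaginary parts of $Zv$, we obtain $z=(x,Zv)$ with $Bz=(0,v)$ and $(Bz)^*z=\omega$. Projecting $z$ onto $\mathcal E+\mathrm i\mathcal E$ preserves both identities, so Lemma 3.4 applies. Put
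$$\Omega=21+\varepsilon\tau+\frac1{2\pi}\big(\sqrt\tau+\sqrt{2\varepsilon\tau}+7\big)^2 .$$

If $\operatorname{Re}\omega\le21$, then $|\omega|\le\Omega$. If $\operatorname{Re}\omega>21$, then $2\operatorname{Re}\omega-1>4\pi^2$ and $|\omega|\le(1+\varepsilon)\tau\le2\pi\Omega$. In either case
$$\Big|1-\frac1\omega\Big|^2=1-\frac{2\operatorname{Re}\omega-1}{|\omega|^2}\le1-\frac1{\Omega^2}.$$
By (F3),
$$D_j\le(1+\sqrt2)\,e^{-j/(2\Omega^2)}D_0 .$$
As $\tau\to\infty$ and $\delta\to0$, we have $\Omega/\tau\to1/(2\pi)$ and $\ln((1+\sqrt2)/\delta)\sim\ln(1/\delta)$. The theorem follows. ∎

## 4 Examples attaining the bounds

Throughout this section,
$$\mathcal X=\mathbb R^n,\qquad x=(x_1,x_2)\in\mathbb R^{n-2}\times\mathbb R^2,\qquad Ax=x_2,\qquad b=0,\qquad R=I,\qquad\beta=1.$$
The parameter conditions of [1] hold. Since $M=I$ and $d_1=d_2$, IDM-I and IDM-II coincide. By the *proximal methods* we mean these two and the iteration $u^{k+1}=\tilde u^k$, for which $\alpha_k=1$.

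We build $f$ as a partial inverse in the sense of Spingarn [17]. Let $\Psi=(\Psi_1,\Psi_2):\mathbb R^n\to\mathbb R^n$ be continuous and monotone, with $\Psi(0)=0$. Assume that $q=(q_1,q_2)\mapsto(\Psi_1(q),q_2)$ is a homeomorphism of $\mathbb R^n$, and define

$$
f\big(\Psi_1(q),q_2\big)=\big(q_1,\Psi_2(q)\big).\tag{12}
$$

**Lemma 4.1.** The mapping (12) is continuous and monotone, and $\mathcal U^*=\{0\}$. Furthermore:

(1). The ODM is well defined, and $y^{j+1}=y^j-v_j=\Psi_2(0,v_j)$.

(2). For each proximal method, put $w^k=(x_1^k,y^k)$ and let $q^k$ solve $\Psi(q^k)+q^k=w^k$. Until the solution is reached, $\frac12\le\alpha_k\le3$ and

$$
w^{k+1}=w^k-\alpha_kq^k,\qquad\|u^{k+1}\|^2\le(1-\mu)\|u^k\|^2+\mu\|w^k\|^2,\qquad\mu=\frac{\gamma(2-\gamma)}8.\tag{13}
$$

*Proof.* For points $x,x'$ corresponding to $q,q'$,
$$(x-x')^\top(f(x)-f(x'))=(q-q')^\top(\Psi(q)-\Psi(q'))\ge0.$$
The equation $F(u)=0$ forces $q=0$ and hence $u=0$.

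Subproblem (2) becomes $q_1=0$ and $\Psi_2(0,q_2)+q_2=y^j$. This strongly monotone equation has a unique solution, which proves (1).

Subproblem (3) becomes $\Psi(q)+q=w$ with $\tilde x=(\Psi_1(q),q_2)$. Thus
$$d_1=(q_1,\;x_2-q_2,\;q_2),\qquad\Phi=\|d_1\|^2+q_2^\top(x_2-q_2).$$
It follows that $\Phi/\|d_1\|^2\in[\frac12,\frac32]$. This gives the bounds on $\alpha_k$ and the formula for $w^{k+1}$.

For IDM-I and IDM-II, (8) with $z=0$ shows that $\|u\|^2$ decreases by at least $\gamma(2-\gamma)\|d_1\|^2/4$. Since $2\|d_1\|^2\ge\|x_2\|^2=\|u\|^2-\|w\|^2$, we obtain (13). For $u^{k+1}=\tilde u^k$, (13) follows from $\|\tilde u\|^2=\|\Psi(q)\|^2+\|q_2\|^2\le\|w\|^2\le\|u\|^2$. ∎

The ODM sees only the block $\Psi_2(0,\cdot)$, while the proximal methods see all of $\Psi$. We therefore want a matrix whose last diagonal block is a pure rotation, but whose inverse generates a rapidly decaying flow.

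A discretization of the Volterra operator $g\mapsto\int_0^sg$ on $L^2(0,1)$ has both properties. The numerical range of that operator contains $\pm\mathrm i/(2\pi)$ (see [18]), and its inverse generates a transport flow that vanishes at time one. A related phenomenon is the arbitrarily fast decay found by Castro and Cox [19] for damped waves.

For odd $n\ge3$, let $W$ be the lower triangular $n\times n$ matrix with entries $1/(2n)$ on the diagonal and $1/n$ below it. Put
$$\zeta=\frac1{2n}\cot\frac\pi n,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

**Lemma 4.2.** The matrix $W$ is monotone and $\|W\|\le1$. Furthermore:

(1). In a suitable orthonormal basis, its diagonal blocks of sizes $n-2$ and $2$ are an invertible matrix $W_{11}$ and $W_{22}=\zeta J$.

(2). $\|e^{-sW^{-1}}\|\le e^{-n(s-1)^{3/2}/2}$ for $1\le s\le2$.

*Proof.* We have $W+W^\top=\mathbf 1\mathbf 1^\top/n$, where $\mathbf 1$ is the vector of ones, and all row and column sums of $W$ are less than one. This proves the first two claims. With the lower shift matrix $L$,
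$$W=\frac1{2n}(I+L)(I-L)^{-1}.$$

(1) Let $\xi_k=(e^{2\pi\mathrm ikl/n})_{l=0}^{n-1}$ for $1\le k\le n-1$. The vector $(I-L)\xi_k-(1-e^{-2\pi\mathrm ik/n})\xi_k$ is a multiple of the first unit vector, which $(I-L)^{-1}$ maps to $\mathbf 1$. Hence

$$
W\xi_k\in-\frac{\mathrm i}{2n}\cot\frac{\pi k}n\;\xi_k+\mathbb C\mathbf 1.\tag{14}
$$

Let the last two basis vectors span $\mathcal V=\operatorname{span}\{\operatorname{Re}\xi_1,\operatorname{Im}\xi_1\}$. With the appropriate orientation, (14) gives $W_{22}=\zeta J$.

Suppose that $a\perp\mathcal V$ and $Wa\in\mathcal V$. Then $a^\top Wa=0$, so $a\perp\mathbf 1$, and $a$ is a combination of $\xi_2,\dots,\xi_{n-2}$. Since $n$ is odd, no cotangent in (14) vanishes, and therefore $a=0$. Thus $W_{11}$ is invertible.

(2) Put $\theta=\sqrt{s-1}$, $r=e^{-\theta}$ and $\Delta=\operatorname{diag}(r,r^2,\dots,r^n)$. Then
$$\Delta W^{-1}\Delta^{-1}=2n(I-rL)(I+rL)^{-1}.$$
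For $w=(I+rL)a$,
$$w^\top(I-rL)a\ge(1-r^2)\|a\|^2\ge\frac{1-r}{1+r}\|w\|^2=\tanh(\theta/2)\,\|w\|^2 .$$
The condition number of $\Delta$ is at most $e^{n\theta}$, and $\tanh(\theta/2)\ge\theta/2-\theta^3/24$. So
$$\ln\|e^{-sW^{-1}}\|\le n\theta-2ns\tanh(\theta/2)\le-n\theta^3(1-s/12)\le-n\theta^3/2.\qquad∎$$

From now on $W$ is written in the basis of Lemma 4.2(1). The first example superposes copies of $W$ at infinitely many scales.

**Theorem 4.1.** For every $p>0$ there is a continuous monotone $f:\mathbb R^3\to\mathbb R^3$ such that $\mathcal U^*=\{0\}$ and the following hold.

(1). Each proximal method satisfies $\|u^k\|=O(k^{-p})$, uniformly for $u^0$ in bounded sets.

(2). From every $y^0\ne0$, the ODM satisfies $\limsup_{j\to\infty}j^{p/2}\|y^j\|>0$.

*Proof.* *Construction.* Take $n=3$. For $q\in\mathbb R^3$, let $\Pi(q)$ be the solution $w$ of the VI for $w\mapsto W^{-1}w-q$ on the unit ball, that is,

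$$
W^{-1}w+\lambda w=q,\qquad\|w\|\le1,\qquad\lambda\ge0,\qquad\lambda(1-\|w\|)=0.\tag{15}
$$

A solution exists because the ball is compact and convex. Any two triples $(q,w,\lambda)$ and $(q',w',\lambda')$ satisfying (15) obey
$$(q-q')^\top(w-w')\ge\tfrac12(\lambda+\lambda')\|w-w'\|^2 .$$
If $q=q'$, then either $w=w'$ directly, or $\lambda=\lambda'=0$ and $w=w'=Wq$. Thus $\Pi$ is single-valued and monotone. It is continuous, being bounded with closed graph. Also $\Pi(q)=Wq$ for $\|q\|\le1$, so $\|\Pi(q)\|\le\min\{1,\|q\|\}$ for all $q$.

The only eigenvalue of $W^{-1}$ is positive. By Lyapunov's theorem there is a symmetric $G\succ0$ with $w^\top GW^{-1}w=\|w\|^2$ for all $w$. Choose $\Lambda>0$ with $\Lambda W^\top W\succeq G$, and define

$$
\rho_0=2^{-p},\qquad\rho_{l+1}=\rho_l^{1+1/p},\qquad\Psi(q)=\Lambda Wq+\sum_{l=0}^\infty\rho_l\,\Pi\Big(\frac q{\rho_{l+1}}\Big).\tag{16}
$$

Since $\rho_{l+1}\le\rho_l/2$, the series converges uniformly, and $\Psi$ is continuous and monotone with $\Psi(0)=0$. The scalar $W_{11}$ is positive, and $\Psi_1(q)-\Lambda W_{11}q_1$ is nondecreasing in $q_1$. Hence $q\mapsto(\Psi_1(q),q_2)$ is a homeomorphism, and (12) defines $f$.

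(1) Put $c=\min\{\|W^{-1}\|^{-1},\lambda_{\min}(G)\}$. If $q=W^{-1}w+\lambda w$ with $\lambda\ge0$, then
$$w^\top Gq=\|w\|^2+\lambda\|w\|_G^2\ge c\|w\|\|q\|.$$
Apply this to each term of (16). For $w=\Psi(q)+q$, the triangle inequality and the choice of $\Lambda$ give
$$w^\top Gq\ge c\|w\|\|q\|,\qquad w^\top Gq\ge\Lambda\|Wq\|^2+\|q\|_G^2\ge2\|q\|_G^2 .$$
Since $\frac12\le\alpha_k\le3$, it follows from (13) that

$$
\|w^{k+1}\|_G^2\le\|w^k\|_G^2-\alpha_k\Big(2-\frac{\alpha_k}2\Big)(w^k)^\top Gq^k\le\|w^k\|_G^2-\frac c4\|w^k\|\|q^k\|.\tag{17}
$$

Next put $r=\|q\|^{p/(p+1)}$. Splitting the series according to whether $\rho_l\le r$ gives
$$\|w\|\le(\Lambda+1)\|q\|+\sum_l\min\{\rho_l,\ \|q\|\rho_l^{-1/p}\}\le(\Lambda+1)\|q\|+2r+\frac r{1-2^{-1/p}} .$$
We have $\|q^k\|\le\|w^k\|\le\|u^0\|$. Hence $\|q^k\|\ge c_1\|w^k\|^{1+1/p}$, where $c_1>0$ is uniform for $u^0$ in a bounded set. By (17) and (F1), $\|w^k\|^2=O(k^{-2p})$. Iterating (13) now gives
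$$\|u^k\|^2\le(1-\mu)^k\|u^0\|^2+\mu\sum_{i<k}(1-\mu)^{k-1-i}\|w^i\|^2=O(k^{-2p}).$$

(2) Let $T(v)=\Psi_2(0,v)$, a monotone mapping of $\mathbb R^2$. Fix $l$, and put $\sigma=\rho_{l+1}$ and $a=\zeta\rho_l/4$. For all large $l$ we have $2\sigma\le a\le\|y^0\|$.

If $\|v\|\le\sigma$, the terms of the series (16) with index at most $l$ are linear at $(0,v)$, and the other terms have total norm at most $2\sigma$. Thus

$$
\|T(v)-\Lambda_l\zeta Jv\|\le2\sigma\quad\text{for }\|v\|\le\sigma,\qquad\Lambda_l=\Lambda+\sum_{i\le l}\frac{\rho_i}{\rho_{i+1}}\ge\frac{\rho_l}\sigma.\tag{18}
$$

If $\|v\|>\sigma$, choose $v'$ with $Jv'=\sigma v/\|v\|$. Monotonicity and (18) at $v'$ give
$$0\le(v-v')^\top\big(T(v)-T(v')\big)\le2\|v\|\big(\|T(v)\|+2\sigma\big)-\zeta\rho_l\|v\|.$$
Hence $\|T(v)\|\ge2a-2\sigma\ge a$.

Since $y^{j+1}=T(v_j)$, the inequality $\|y^{j+1}\|<a$ therefore forces $\|v_j\|\le\sigma$. In that case (18) gives
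$$\|y^j\|^2-\|y^{j+1}\|^2=\|v_j\|^2+2v_j^\top T(v_j)\le5\sigma^2 .$$
By induction, $\|y^j\|^2\ge a^2-5j\sigma^2$ for all $j$. At the index
$$j_l=\Big\lfloor\frac{a^2}{10\sigma^2}\Big\rfloor=\Big\lfloor\frac{\zeta^2}{160}\,\rho_l^{-2/p}\Big\rfloor$$
we obtain $\|y^{j_l}\|\ge\zeta\rho_l/(4\sqrt2)$. As $l\to\infty$, we have $j_l\to\infty$, and $j_l^{p/2}\|y^{j_l}\|$ stays bounded away from zero. ∎

The second example shows that the constant in Theorem 3.2 is sharp.

**Theorem 4.2.** Let $\eta,\delta\in(0,1)$. There are $n$ and $\tau_0$ such that, for every $\tau\ge\tau_0$, some linear monotone $f$ on $\mathbb R^n$ has $\mathcal U^*=\{0\}$ and the following properties.

(1). From every $u^0$, each proximal method reaches $\|u^N\|\le\delta\|u^0\|$ with $t_N\le\tau$ and $N\le2\tau$.

(2). From every $y^0\ne0$, the ODM reaches $\|y^j\|\le\delta\|y^0\|$ only if
$$j\ge(1-\eta)\,\frac{\tau^2}{2\pi^2}\,\ln\frac1\delta .$$
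This remains true if the multiplier is updated by $y^{j+1}=y^j-\lambda_jv_j$, where $v_j$ is the residual of subproblem (2) and the $\lambda_j$ are arbitrary real numbers.

*Proof.* Note that $2\pi\zeta\to1$ as $n\to\infty$. By Lemma 4.2(2), we can choose a small $\kappa\in(0,1)$ and then a large odd $n$ with
$$\frac{(2\pi\zeta)^2}{(1+2\kappa)^2}\ge1-\eta,\qquad\|e^{-(1+\kappa)W^{-1}}\|\le\frac\delta4 .$$
Put $h=(1+2\kappa)/\tau$ and $\Psi(q)=Wq/h$. Since $W_{11}$ is invertible, (12) defines a linear mapping $f$. The constants in the $O(\cdot)$ terms below do not depend on $h$ or $u^0$.

(1) We may assume that the solution is not reached exactly at cost at most $\tau$. By (13),
$$w^{k+1}=\big(I-\alpha_kh(W+hI)^{-1}\big)w^k=\big(e^{-\alpha_khW^{-1}}+O(h^2)\big)w^k .$$
The exponentials have norm at most one, and $t_k\le\tau$ implies $k\le2\tau=O(1/h)$. Hence
$$w^k=\big(e^{-ht_kW^{-1}}+O(h)\big)w^0\quad\text{whenever }t_k\le\tau .$$
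For small $h$, it follows that $\|w^k\|\le\delta\|u^0\|/2$ whenever $(1+\kappa)/h\le t_k\le\tau$.

This interval has length $\kappa/h$, so it contains $t_k$ for at least $\kappa/(3h)-1$ consecutive indices. Let $N$ be the last of them. By (13), for small $h$,
$$\|u^N\|^2\le\Big((1-\mu)^{\kappa/(3h)-2}+\frac{\delta^2}4\Big)\|u^0\|^2\le\delta^2\|u^0\|^2 .$$

(2) By Lemma 4.1, $y^j=v_j+(\zeta/h)Jv_j$, and the two summands are orthogonal. For every real $\lambda_j$, therefore,
$$\|y^j-\lambda_jv_j\|^2\ge\frac{\|y^j\|^2}{1+h^2/\zeta^2}\ge e^{-h^2/\zeta^2}\|y^j\|^2 .$$
A reduction by the factor $\delta$ thus requires $j\ge2(\zeta/h)^2\ln(1/\delta)$. By the choice of $\kappa$ and $n$, we have $2(\zeta/h)^2\ge(1-\eta)\tau^2/(2\pi^2)$. ∎

**Remark 4.1.** The gain in Theorem 4.2 comes from the proximal term. It is already present without the correction step, and no choice of multiplier step lengths gives it to the ODM.

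## 5 Conclusions

At a common scalar penalty and with safe steps, the descent methods of [1] can improve the decomposition method quadratically and no further. Near a bounded solution set they can at most double a uniform order of convergence, and they do so on a problem with three variables. Any such gain in order requires a non-gradient mapping and at least two constraints. For affine problems with $\mathcal X=\mathbb R^n$ and $R\succeq\beta^{-1}I$, the sharp asymptotic constant in the quadratic comparison is $1/(2\pi^2)$.

Two questions remain open. For nonlinear problems, Remark 3.1 and Theorem 4.2 only place the best constant between $1/(2\pi^2)$ and $2$. Also, the lower bound in Theorem 4.1 holds along a subsequence, and we do not know whether a finite-dimensional example can attain it at every iteration.
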